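# On the Basin of the Global Minimum in Intrinsic-Metric Rotation Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation averaging under the intrinsic metric has bad local minima. Even so, Wilson and Bindel observed that on well-connected problems a local solver usually reaches one dominant minimum from a uniformly random guess.

In this paper we prove guarantees for guesses that carry little or no information. We treat gradient descent on the squared geodesic cost, with independent isotropic noise whose density is smooth, non-constant, and non-increasing in the angle. First, suppose the guess has i.i.d. isotropic errors that are stochastically smaller than uniform by a fixed margin. Then descent reaches a nearly optimal cost on every graph of large average degree. On dense graphs with $n$ cameras, a margin of order $n^{-1/2}$ is enough. Second, suppose the algebraic connectivity is of order $n$ and the step size is small. Then a constant fraction of all of $\mathrm{SO}(3)^n$ is carried to within RMS distance $o(1)$ of the global minimum in $O(\log n)$ steps. If the noise also stays away from half-turns, arbitrarily small single-camera corrections then converge to the exact global minimum. We do not show that the fraction is close to one.

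## 1. Introduction

Rotation averaging recovers the orientations of $n$ cameras from noisy relative orientations on the edges of a graph. The natural least-squares cost uses geodesic distance on $\mathrm{SO}(3)$. It is non-convex, and its gradient jumps whenever a residual passes through a half-turn. In practice it is minimized by local descent.

Wilson and Bindel [18] ask how good the initial guess has to be. In their experiments on well-connected graphs, most uniformly random guesses end at the same minimum. Their theory concerns local convexity, which needs small residuals. A random guess has residuals of every size, so the experiments call for a global argument.

This paper gives one, for the $l_2$ cost and for the noise model and solver of Section 3.2. We make two main contributions:

1. **Better than random is good enough.** Let the errors of the guess be i.i.d., isotropic, and stochastically smaller than uniform. If their bias exceeds a negative power of the average degree, descent reaches a nearly optimal cost on any connected graph (Theorem 1). On dense graphs and good expanders, a constant over the square root of the average degree suffices (Theorem 2).
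2. **The basin has constant volume.** If $\lambda_2(G)\ge\alpha n$ and the step size is small, a uniformly random guess ends within RMS distance $o(1)$ of the global minimum, with probability bounded below independently of $n$ (Theorem 3). For noise bounded away from half-turns, small single-camera corrections make the answer exact (Theorem 4).

The proofs rest on a comparison principle: in the mean-field limit, an isotropic population that is more concentrated than uniform pulls each of its members toward the truth.

## 2. Related Work

**Extrinsic Costs.** Chordal costs admit duality certificates [1, 11] and relaxations without spurious minima [10]. Zhu, Li and So [21] analyze Riemannian descent from a spectral guess. The closest result on random guesses is due to Zhang and Cui [20]. They prove that the randomly initialized power method finds the optimum with probability tending to one, for the chordal cost on $\mathrm O(3)$ over the complete graph with additive Gaussian noise. These arguments use the quadratic form of the cost.

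**Intrinsic Costs.** Tangent-space solvers go back to Govindu [4]; see the survey [6]. Local convexity is studied in [18, 19]. Convergence results for intrinsic consensus [2, 14] and for robust synchronization [9] start from a ball of radius at most $\pi/2$. Tron, Afsari and Vidal [15] obtain almost-global consensus by reshaping the cost, and Markdahl [8] gives a topological source of multistability. We know of no earlier guarantee for the unmodified geodesic cost, on graphs with many cycles, from a random guess.

**Mean-Field Methods.** Wiley, Strogatz and Girvan [17] raised the question of basin size for oscillator networks. Our coupling to independent particles is the classical one [13]. Han-Kwan and Nguyen [5] follow a particle system near an unstable equilibrium for logarithmic time, as we do. Here the coupling error must grow no faster than the signal, although the force is discontinuous.

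**Outline of Remaining Sections.** Section 3 fixes the model. Section 4 solves the mean-field problem for isotropic guesses, and Section 5 transfers the solution to finite graphs. Section 6 treats uniformly random guesses on well-connected graphs. Section 7 concludes.

## 3. Preliminaries

### 3.1. 3D Rotations

For $x\in\mathbb R^3$, let $e^x$ be the rotation by angle $|x|$ about $x$. Let $\log g$ be a shortest vector with $e^{\log g}=g$. Put
$$\angle g=|\log g|,\qquad d(g,h)=\angle(g^\top h),\qquad K(g)=\tfrac12(\angle g)^2 .$$
The map $x\mapsto e^x$ is 1-Lipschitz, so
$$\angle(e^xe^{x'})\le|x+x'|. \tag{1}$$
Gradients are defined by $\nabla\psi(q)\cdot x=\frac{d}{ds}\psi(qe^{sx})|_{s=0}$.

A law on $\mathrm{SO}(3)$ is *isotropic* if it is invariant under conjugation. The uniform law is $\mathrm U$. Its angle has density $(1-\cos\theta)/\pi$ on $[0,\pi]$.

### 3.2. Problem Definition

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices, $m$ edges, degrees $D_i$, and algebraic connectivity $\lambda_2(G)$. Put
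$$w_i=\frac{D_i}{2m},\qquad \omega=\sqrt{\frac n{2m}} .$$
Thus $\omega^{-2}$ is the average degree, $n^{-1/2}\le\omega\le1$, and $\sum_iw_i^2\le\omega^2$.

Norms over vertices are weighted by $w$:
$$\langle x,x'\rangle=\sum_iw_i\,x_i\cdot x_i',\qquad d(Q,Q')^2=\sum_iw_i\,d(Q_i,Q_i')^2 .$$
A single rotation $S$ also denotes the constant configuration. As in [18], $d_{\rm quot}(Q,Q')=\min_Sd(Q,Q'S)$. The random walk matrix $P$, with $P_{ij}=1/D_i$ for $j\sim i$, is a self-adjoint contraction.

**Noise.** The measurements are $\widetilde R_{ij}=R_i^\star N_{ij}R_j^{\star\top}$, with $N_{ji}=N_{ij}^\top$. The $N_{ij}$ are independent across edges, with law $\nu$. We assume throughout:

> The density of $\nu$ with respect to $\mathrm U$ is smooth on $\mathrm{SO}(3)$, is non-constant, and is a non-increasing function of the angle.

This covers Langevin noise of any concentration, mixed with any fraction less than one of uniform outliers.

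**Cost and Solver.** Write a candidate solution as $R_i=R_i^\star Q_i$, so that the truth is $Q=I$. The $l_2$ cost of [18], divided by $4m$, is
$$\Phi(Q)=\frac1{2m}\sum_{(i,j)\in E}K(Q_i^\top N_{ij}Q_j).$$
We run gradient descent with a fixed step $\eta\in(0,1]$:
$$Q_i^{t+1}=Q_i^te^{\eta F_i(Q^t)},\qquad F_i(Q)=\sum_jP_{ij}r_{ij},\qquad r_{ij}=\log(Q_i^\top N_{ij}Q_j).$$
This uses only the data, since $r_{ij}=\log(R_i^\top\widetilde R_{ij}R_j)$. At a half-turn, for $i<j$, we choose the sign that makes the first nonzero coordinate of $R_ir_{ij}$ positive, and set $r_{ji}=-r_{ij}$. The solver then commutes with the gauge action $Q\mapsto QS$.

Constants $c,C>0$ may change from line to line. They depend on $\nu$, $\eta$, and the fixed parameters of the statement at hand, but not otherwise on the graph or the guess.

### 3.3. Initial Guesses

A *guess with law $\mu$* has i.i.d. errors $Q_i^0\sim\mu$, independent of the noise.

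**Definition 1.** An isotropic law $\mu\ne\mathrm U$ is *better than random* if
$$\Delta_\mu(s):=\mu(\angle q\le s)-\mathrm U(\angle q\le s)\ge0\qquad\text{for all }s.$$
Its *bias* is
$$a(\mu)=\int\operatorname{tr}q\,d\mu=2\int_0^\pi\Delta_\mu(s)\sin s\,ds\in(0,3].$$

For example, let each camera be correct with probability $\epsilon$ and uniform otherwise. This guess is better than random, with bias $3\epsilon$.

### 3.4. Some Basic Properties

**Descent.** Split $g=e^r$ into two halves and apply (1) to each. This gives $\angle(e^{-x}ge^{x'})\le|r/2-x|+|r/2+x'|$. Hence, for $r=\log g$,
$$K(e^{-x}ge^{x'})\le K(g)+r\cdot(x'-x)+|x|^2+|x'|^2 .$$
Summing over edges,
$$\Phi(Qe^x)\le\Phi(Q)-\langle F(Q),x\rangle+\|x\|^2 . \tag{2}$$
So each step lowers $\Phi$ by at least $\eta(1-\eta)\|F\|^2$.

**The Bias Controls All Smooth Statistics.** If $\mu$ is better than random, then
$$\Big|\int\varphi\,d(\mu-\mathrm U)\Big|\le C\|\varphi\|_{C^2}\,a(\mu). \tag{3}$$
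To see this, let $\bar\varphi(s)$ be the average of $\varphi(e^{su})$ over unit axes $u$. It is even and $2\pi$-periodic, so $\bar\varphi'(0)=\bar\varphi'(\pi)=0$. Therefore $|\bar\varphi'(s)|\le C\|\varphi\|_{C^2}\sin s$. The integral in (3) equals $-\int_0^\pi\bar\varphi'\Delta_\mu$.

**The Expected Cost.** Let $k(g)=\mathbb EK(Ng)$ with $N\sim\nu$. This is a smooth function on $\mathrm{SO}(3)$ that depends only on the angle, and we also write $k(\theta)$. Its gradient is $f(e^{\theta u})=k'(\theta)u$. The expected cost and its negative gradient are
$$\bar\Phi(Q)=\frac1{2m}\sum_{(i,j)\in E}k(Q_i^\top Q_j),\qquad\bar F_i(Q)=\sum_jP_{ij}f(Q_i^\top Q_j).$$

Choose a real basis $\psi_\beta$ of non-constant Laplace eigenfunctions, normalized by $\int\nabla\psi_\beta\cdot\nabla\psi_{\beta'}\,d\mathrm U=\delta_{\beta\beta'}$. The Peter–Weyl expansion of $k$ gives
$$f(q^\top q')=-\nabla_qk(q^\top q')=\sum_\beta\gamma_\beta\nabla\psi_\beta(q)\,\psi_\beta(q'). \tag{4}$$
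If $\psi_\beta$ has eigenvalue $\ell(\ell+1)$, then $\gamma_\beta$ equals
$$\gamma_\ell=-\frac{\ell(\ell+1)}{2\ell+1}\int k\chi_\ell\,d\mathrm U,\qquad\chi_\ell=\frac{\sin((\ell+\frac12)\theta)}{\sin(\theta/2)} .$$
Since $k$ is smooth, $\gamma_\ell$ decays faster than any power. All series below therefore converge absolutely.

**Lemma 1.** *We have $\gamma_1>0$, and $|\gamma_\ell|\le\gamma_1$ for all $\ell\ge1$.*

*Proof.* The identity $(1-\cos\theta)\chi_\ell=\cos\ell\theta-\cos(\ell+1)\theta$ gives $\int K\chi_\ell\,d\mathrm U=(-1)^\ell(\ell^{-2}+(\ell+1)^{-2})$. Hence
$$\gamma_\ell=\frac{(-1)^{\ell+1}}{2\ell+1}\Big(2+\frac1{\ell(\ell+1)}\Big)\hat\nu_\ell,\qquad\hat\nu_\ell=\frac1{2\ell+1}\int\chi_\ell\,d\nu .$$
Here $\hat\nu_1=a(\nu)/3>0$, so it suffices to prove $|\hat\nu_\ell|\le\hat\nu_1$. The law $\nu$ is a mixture of uniform laws on balls about $I$. We may thus take it uniform on a ball of radius $s<\pi$.

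In the variable $\cos\theta$, the character $\chi_\ell$ is a multiple of the Jacobi polynomial $P_\ell^{(1/2,-1/2)}$, and $\mathrm U$ gives the corresponding weight. By Rodrigues' formula, $\hat\nu_\ell/\hat\nu_1$ is a constant multiple of $P_{\ell-1}^{(3/2,1/2)}(\cos s)$. The ratio tends to $1$ as $s\to0$. Finally, for $a\ge b\ge-\frac12$, the maximum of $|P_j^{(a,b)}|$ on $[-1,1]$ is attained at $1$ [12, Theorem 7.32.1]. ∎

We write $\Lambda=1+\eta\gamma_1>1$.

## 4. The Mean-Field Picture

Suppose the neighbors of a camera have errors with law $\mu$. The expected force on that camera, when it sits at $q$, is
$$v_\mu(q)=\int f(q^\top q')\,d\mu(q').$$
Note that $v_{\mathrm U}=0$.

**A Comparison Principle.** Concentrating the uniform law isotropically creates an inward force at every angle in $(0,\pi)$.

**Lemma 2.** *If $\mu$ is better than random, then $v_\mu(e^{\theta u})=-b_\mu(\theta)u$ for unit $u$ and $\theta\in[0,\pi]$, where*
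$$\frac{a(\nu)a(\mu)}{54}\sin\theta\le b_\mu(\theta)\le\theta .$$

*Proof.* Put $\mu'=\nu*\mu$. Then $v_\mu=-\nabla V$, where
$$V(q)=\int k(q^\top q')\,d\mu(q')=\int K(q^\top q')\,d\mu'(q').$$
The function $V$ is smooth and depends only on $\theta=\angle q$, so $b_\mu=V'$. By (1), $K(e^xg)+K(e^{-x}g)\le2K(g)+|x|^2$. Thus $V''\le1$, and $V'(0)=0$ gives the upper bound.

*The law $\mu'$ is better than random.* We first show that the volume of the intersection of two balls is non-increasing in the distance $\theta$ between their centers. Represent a uniform rotation by a unit quaternion, and project it onto the plane spanned by the two centers. Condition on the length of the projection. Its direction is uniform on $\mathbb R/\pi\mathbb Z$, and the two balls become arcs with centers $\theta/2$ apart. The overlap of two arcs is non-increasing in that separation.

Let $B_s$ be the ball of radius $s$ about $I$. Since $\nu$ is a mixture of uniform laws on balls, $\nu(B_sg^\top)$ is non-increasing in $\angle g$. Hence
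$$\mu'(B_s)=\int\nu(B_sg^\top)\,d\mu(g)\ge\int\nu(B_sg^\top)\,d\mathrm U(g)=\mathrm U(B_s).$$
Also $\mathbb EN=\frac13a(\nu)I$, so $a(\mu')=a(\nu)a(\mu)/3$.

*The cost averaged over axes.* Let $M(\theta,\theta')$ be the mean of $K(q^\top q')$ when $q,q'$ have angles $\theta=2r$ and $\theta'=2r'$ and independent uniform axes. Their quaternion inner product is uniform on $[\cos(r+r'),\cos(r-r')]$. Therefore
$$M=\frac1{\sin r\sin r'}\int_{|r-r'|}^{r+r'}\min(s,\pi-s)^2\sin s\,ds,$$
which is $C^1$ on $(0,\pi)^2$. Put $x=\frac\pi2-r$ and $x'=\frac\pi2-r'$. Integration gives
$$\frac M2=\begin{cases}r^2+r'^2-2(1-r\cot r)(1-r'\cot r'),&r+r'\le\frac\pi2,\\[3pt]\pi\sec x\sec x'+x^2+x'^2-2(1+x\tan x)(1+x'\tan x'),&r+r'\ge\frac\pi2.\end{cases}$$

The Taylor series of $1-r\cot r$ has nonnegative coefficients, so $(1-r\cot r)'\ge2r/3\ge\frac13\sin\theta$. In the first region this gives
$$-\partial_r\partial_{r'}\frac M2\ge\frac29\sin\theta\sin\theta'.$$
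In the second region,
$$-\partial_r\partial_{r'}\frac M2=\frac{\sin x\sin x'}{\cos^2x\cos^2x'}\big(2A(x)A(x')-\pi\big),\qquad A(x)=\cos x+\frac x{\sin x}.$$
We have $A'(x)=\cos x\,(\sin x\cos x-x)/\sin^2x\le0$, so $A\ge A(\frac\pi2)=\frac\pi2$. Also $\sin x\ge\frac12\sin\theta$ and $\frac14(\frac{\pi^2}2-\pi)>\frac29$. So the same bound holds in the second region. In both regions, then,
$$-\partial_\theta\partial_{\theta'}M\ge\tfrac19\sin\theta\sin\theta' .$$

*Comparison with the uniform law.* The integral of $M(\theta,\cdot)$ against $\mathrm U$ does not depend on $\theta$. For fixed $\theta\in(0,\pi)$, the function $\partial_\theta M(\theta,\cdot)$ is Lipschitz. Integrating by parts,
$$V'(\theta)=\int\partial_\theta M\,d(\mu'-\mathrm U)=-\int_0^\pi\partial_{\theta'}\partial_\theta M\;\Delta_{\mu'}(\theta')\,d\theta'\ge\frac{a(\mu')}{18}\sin\theta .\qquad∎$$

Taking $\mu$ to be the point mass at $I$ gives
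$$c\sin\theta\le k'(\theta)\le\theta . \tag{5}$$
Since $k'(0)=k'(\pi)=0$, it follows that $k''(0)>0>k''(\pi)$.

**The Trajectory.** Given $\mu_0$, write $v_t=v_{\mu_t}$, and let $\mu_{t+1}$ be the image of $\mu_t$ under $q\mapsto qe^{\eta v_t(q)}$. Put $a_t=a(\mu_t)$.

**Lemma 3.** *Fix $\zeta>0$. If $\mu_0$ is better than random, then so is every $\mu_t$, and $\|v_t\|_{C^2}\le Ca_t$. Moreover there is a time $T$ such that*
$$\int(\angle q)^2\,d\mu_T\le\zeta,\qquad a_t\le C_\zeta\,\Lambda^{t-T}\quad(0\le t\le T).$$

*Proof.* By Lemma 2, a step keeps each axis and moves the angle $\theta$ to a point of $[0,\theta]$. So each $\mu_t$ is better than random, and $a_t$ is non-decreasing. The bound on $v_t$ follows from (3) and (4).

Taylor's formula and (3) give
$$a_{t+1}=a_t+\eta\int\nabla\!\operatorname{tr}\cdot\,v_t\,d\mathrm U+O(a_t^2)=\Lambda a_t+O(a_t^2).$$
The last equality uses (4) and the fact that the trace lies in the eigenspace $\ell=1$.

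Take a small constant $a_*>0$, and let $t_1$ be the first time that $a_t\ge a_*$. Before $t_1$ we have $a_{t+1}\ge\frac{1+\Lambda}2a_t$. So $t_1$ is finite and $\sum_{t<t_1}a_t\le C$. Multiplying the factors $\Lambda-Ca_s$ then gives $3\ge a_{t_1}\ge c\Lambda^{t_1-t}a_t$ for $t\le t_1$.

Let $h>0$ be small. After $t_1$, an angle in $[h,\pi-h]$ drops by at least $ca_*\sin h$ per step. The mass with angle above $\pi-h$ is at most its uniform value, which is less than $h$. After $C_h$ more steps the mean squared angle is therefore at most $h^2+\pi^2h$. Choose $h$ to make this at most $\zeta$. ∎

In particular, $\Lambda^T\le C_\zeta/a_0$ and $\sum_{t\le T}a_t\le C_\zeta$.

## 5. Bounds on the Required Quality of a Guess

We now compare the solver with independent copies of the mean-field trajectory.

### 5.1. Handling the Discontinuous Gradient

The gradient jumps, but the cost is Lipschitz, and the one-sided bound (2) turns control of the cost into control of the gradient. Let
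$$\mathcal E(Q)=\frac1{2m}\sum_{(i,j)\in E}d(Q_i,Q_j)^2,$$
which measures the error in the relative rotations.

**Lemma 4.** *Fix $y\in\mathrm{SO}(3)^n$. With probability at least $1-Ce^{-n}\log n$ over the noise, every $Q$ satisfies*
$$\|F(Q)-\bar F(Q)\|\le C\sqrt{\omega\,(\omega+d(Q,y))}, \tag{6}$$
$$c\,\mathcal E(Q)-C\omega\le\Phi(Q)-\min\Phi\le C\,\mathcal E(Q)+C\omega . \tag{7}$$

*Proof.* Let $W=\Phi-\bar\Phi$. Both $K$ and the exponential map are Lipschitz. By Hoeffding's inequality, $W(ye^z)-W(ye^{z'})$ is sub-Gaussian with parameter $C\|z-z'\|/\sqrt m$.

We use the following case of Dudley's inequality [16, Theorem 8.1.6]. Let a process on a Euclidean ball of radius $r$ in dimension $3n$ have sub-Gaussian increments with parameter $\sigma\|z-z'\|$. Then its oscillation is at most $C\sigma r\sqrt n$ with probability at least $1-2e^{-n}$.

Apply this at the $O(\log n)$ radii $\omega,2\omega,4\omega,\dots$ needed to pass $\pi$. We get
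$$|W(Q)-W(y)|\le C\omega\,(\omega+d(Q,y))\qquad\text{for all }Q. \tag{8}$$
By (5), $k(\theta)-k(0)$ is comparable to $\theta^2$. So $\bar\Phi-\min\bar\Phi$ is comparable to $\mathcal E$, and (8) gives (7).

Next put $g=F(Q)-\bar F(Q)$. By (2) and the smoothness of $k$,
$$\langle g,x\rangle\le W(Q)-W(Qe^x)+C\|x\|^2\qquad\text{for all }x.$$
Let $h=\sqrt{\omega(\omega+d(Q,y))}$, and note that $h\le\omega+d(Q,y)$. If $g\ne0$, take $x=hg/\|g\|$. Then (8) gives $h\|g\|\le Ch^2$, which is (6). ∎

### 5.2. One Step of the Coupling

**Definition 2.** The graph $G$ is *$(\kappa,\tau)$-spread* if there is a stochastic matrix $P^0$, self-adjoint for $\langle\cdot,\cdot\rangle$, with $P^0_{ij}\le\kappa w_j$ and $\|P-P^0\|\le\tau$.

There are two main examples.

- A graph of minimum degree at least $\alpha n$ is $(\alpha^{-2},0)$-spread, with $P^0=P$.
- Every graph is $(1,\tau)$-spread, with $P^0_{ij}=w_j$ and $\tau$ the second largest modulus of an eigenvalue of $P$. For $G_{np}$ with $np\ge2\log n$, we have $\tau=O((np)^{-1/2})$ with high probability [7].

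Draw a guess from a law $\mu_0$ that is better than random. Define
$$y^0=Q^0,\qquad y_i^{t+1}=y_i^te^{\eta v_t(y_i^t)} .$$
For each $t$, the $y_i^t$ are i.i.d. with law $\mu_t$ and independent of the noise. Put $\rho_t=d(Q^t,y^t)$ and $\xi_t=\|F(Q^t)-\bar F(Q^t)\|$.

**Lemma 5.** *There are $Z_t\ge0$, functions of the guess alone, with $\mathbb EZ_t^2\le C\omega^2$, such that*
$$\rho_{t+1}\le C(\rho_t+Z_t+\xi_t). \tag{9}$$
*If $G$ is $(\kappa,\tau)$-spread, the same holds with (9) replaced by*
$$\rho_{t+1}\le(\Lambda+Ca_t+C\rho_t)\rho_t+C(\tau+Z_t+\xi_t), \tag{10}$$
*where the constants may depend on $\kappa$ but not on $\tau$.*

*Proof.* We drop the index $t$. For (9), take $P^0=P$ and $\tau=0$.

*Splitting the force.* Write $Q_i=y_ie^{z_i}$ with $\|z\|=\rho$, and put $g_i=F_i(Q)-v(y_i)$. The smooth matrix function $e^{\eta(v+g)}e^{-\eta v}-e^{\eta g}$ vanishes when $v=0$ or $g=0$, so it is $O(|v||g|)$. With (1), the distance at vertex $i$ after the step is
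$$\angle\big(e^{z_i}e^{\eta F_i}e^{-\eta v(y_i)}\big)\le|z_i+\eta g_i|+Ca|g_i| .$$

Write $g=J+J'$, where
$$J_i=\sum_jP^0_{ij}\big[f(Q_i^\top Q_j)-f(Q_i^\top y_j)\big].$$
Since $P^0$ is a contraction, $\|J\|\le C\rho$. The remainder $J'$ has four parts:

- $F(Q)-\bar F(Q)$, of norm $\xi$.
- $\sum_j(P-P^0)_{ij}f(Q_i^\top Q_j)$, of norm at most $C\tau$ by (4).
- $v(Q_i)-v(y_i)$, of norm at most $Ca\rho$.
- $\sum_jP^0_{ij}f(Q_i^\top y_j)-v(Q_i)$.

By (4), the last part has norm at most
$$Y=\sum_\beta|\gamma_\beta|\,\|\nabla\psi_\beta\|_\infty\Big\|P^0\Big(\psi_\beta(y)-\int\psi_\beta\,d\mu\Big)\Big\| .$$
Independence gives $\mathbb EY^2\le C\sum_{i,j}w_i(P^0_{ij})^2$. This sum equals $\omega^2$ when $P^0=P$, and is at most $\kappa^2\omega^2$ in the spread case. Altogether,
$$\rho_{t+1}\le\|z+\eta J\|+Ca\rho+C(\tau+Y+\xi). \tag{11}$$
This proves (9).

*Linearizing.* Now let $G$ be spread. Put $p_\beta(j)=\nabla\psi_\beta(y_j)\cdot z_j$ and
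$$(\mathbf Az)_i=\sum_\beta\gamma_\beta\nabla\psi_\beta(y_i)\,(P^0p_\beta)_i .$$
Taylor's formula and $P^0_{ij}\le\kappa w_j$ give
$$|J_i-(\mathbf Az)_i|\le C\sum_jP^0_{ij}\big(|z_j|^2+|z_i||z_j|\big)\le C(\rho^2+|z_i|\rho).$$
Thus $\|J-\mathbf Az\|\le C\rho^2$.

*The norm of $\mathbf A$.* For a square-summable family $h=(h_\beta)$ of scalar functions on $V$, define
$$(\mathbf Vh)_i=\sum_\beta|\gamma_\beta|^{1/2}\nabla\psi_\beta(y_i)(P^0h_\beta)_i .$$
Then $(\mathbf V^*z)_\beta=|\gamma_\beta|^{1/2}P^0p_\beta$. The blocks of $\mathbf V^*\mathbf V$ are $\delta_{\beta\beta'}|\gamma_\beta|(P^0)^2+\mathbf E_{\beta\beta'}$, where
$$\mathbf E_{\beta\beta'}=|\gamma_\beta\gamma_{\beta'}|^{1/2}\,P^0\operatorname{diag}\big(\nabla\psi_\beta(y_j)\cdot\nabla\psi_{\beta'}(y_j)-\delta_{\beta\beta'}\big)P^0 .$$
By Lemma 1, $\|\mathbf V\|^2\le\gamma_1+\|\mathbf E\|$.

We have $\mathbf Az=\mathbf Vh$ for $h_\beta=\operatorname{sgn}(\gamma_\beta)|\gamma_\beta|^{1/2}p_\beta$, and $\|h\|\le C\|z\|$. Hence
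$$\|\mathbf Az\|^2\le\sum_\beta\gamma_\beta^2\|P^0p_\beta\|^2+C\|\mathbf E\|\|z\|^2\le\gamma_1\|\mathbf V^*z\|^2+C\|\mathbf E\|\|z\|^2 .$$
It follows that $\|\mathbf A\|\le\gamma_1+C\|\mathbf E\|$.

Split each diagonal entry in $\mathbf E_{\beta\beta'}$ into its mean and a centered part $\sigma_j$. By (3), the means contribute at most $Ca$ to $\|\mathbf E\|$. Let $\mathbf e_j$ be the unit vector supported at $j$, so that $\|P^0\mathbf e_j\|^2\le\kappa^2w_j$. By independence,
$$\mathbb E\|P^0\operatorname{diag}(\sigma)P^0\|_{\rm HS}^2=\sum_j\mathbb E\sigma_j^2\,\|P^0\mathbf e_j\|^4\le\kappa^4\omega^2\,\mathbb E\sigma_1^2 .$$
Summing over blocks gives $\|\mathbf E\|\le Ca+X$, where $X$ depends only on $y$ and $\mathbb EX^2\le C\omega^2$. Insert these bounds in (11) and use $X\rho\le\pi X$. This gives (10) with $Z=X+Y$. ∎

### 5.3. Guarantees for Weak Guesses

**Definition 3.** Descent *succeeds from $\mu$ to accuracy $\delta$* if there are a deterministic time $T\le\log_\Lambda(1/\omega)$ and a set of guesses, of probability at least $1-\delta$, with the following property. For each guess in the set, with probability at least $1-e^{-n/2}$ over the noise,
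$$d(Q^T,I)\le\delta\qquad\text{and}\qquad\Phi(Q^t)\le\min\Phi+\delta\quad\text{for all }t\ge T .$$

**Theorem 1.** *There is $c=c(\nu,\eta)\in(0,1]$, and for each $\delta>0$ a constant $C=C(\nu,\eta,\delta)$, such that the following holds on every connected graph. Descent succeeds to accuracy $\delta$ from every law that is better than random and has bias at least $C\omega^c$.*

**Theorem 2.** *For each $\kappa$ and $\delta>0$ there is $C=C(\nu,\eta,\kappa,\delta)$ such that the following holds on every $(\kappa,\tau)$-spread graph. Descent succeeds to accuracy $\delta$ from every law that is better than random and has bias at least $C(\omega+\tau)$.*

*Proof of both theorems.* Fix a small $\zeta\in(0,1)$, and take $T$ from Lemma 3 with accuracy $\zeta^3$. By Markov's inequality there is $B\ge1$ such that, for a set of guesses of probability at least $1-2\zeta$,
$$d(y^T,I)\le\zeta,\qquad Z_t\le B\omega\Lambda^{t/2}\quad\text{for all }t .$$
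Fix such a guess.

Since $a_0\le3$, a large constant in either hypothesis forces $\omega$ to be small and $n$ to be large. It also gives $\Lambda^T\le C_\zeta/a_0\le1/\omega$. So with probability at least $1-e^{-n/2}$, the conclusions of Lemma 4 hold for each of $y^0,\dots,y^T$. In that case
$$\xi_t\le C\sqrt{\omega(\omega+\rho_t)}\le C\big(\Lambda^{t/2}\omega+\Lambda^{-t/2}\rho_t\big).$$

For Theorem 1, iterate (9) from $\rho_0=0$. This gives $\rho_T\le B\omega C_0^T$ for some $C_0=C_0(\nu,\eta)\ge\Lambda$. With $c=\log\Lambda/\log C_0$, we obtain $\rho_T\le B\omega(C_\zeta/a_0)^{1/c}\le\zeta$.

For Theorem 2, inequality (10) becomes
$$\rho_{t+1}\le\big(\Lambda+C(a_t+\rho_t+\Lambda^{-t/2})\big)\rho_t+CB(\omega+\tau)\Lambda^{t/2}.$$
Suppose $t\le T$ and $\sum_{s<t}\rho_s\le1$. The corrections to $\Lambda$ then have bounded sum, so
$$\rho_t\le CB(\omega+\tau)\sum_{s<t}\Lambda^{t-s}\Lambda^{s/2}\le CB\,\frac{\omega+\tau}{a_0}\,\Lambda^{t-T}. \tag{12}$$
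The same bound holds at all earlier times. If $a_0/(\omega+\tau)$ is large enough, it gives $\sum_{s\le t}\rho_s\le\zeta$. By induction, (12) holds up to time $T$, and $\rho_T\le\zeta$.

In both cases $d(Q^T,I)\le2\zeta$, so $\mathcal E(Q^T)\le8\zeta^2$. By (7), $\Phi(Q^T)-\min\Phi\le C(\zeta^2+\omega)$, and by (2) the cost never rises afterwards. Choosing $\zeta$ and then $\omega$ small finishes the proof. ∎

**From Bias to Volume.** A guess with very small bias is statistically close to a uniform one. The standard second-moment comparison makes this quantitative.

**Corollary 1.** *Let $\delta\le1/3$. Let $\epsilon$ be the bias required by Theorem 1, or by Theorem 2 where it applies, and suppose $\epsilon\le1$. With probability at least $1-6e^{-n/2}$ over the noise, the guesses from which descent reaches cost at most $\min\Phi+\delta$ have uniform measure at least $\frac14e^{-n\epsilon^2}$.*

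*Proof.* Let $\mu$ have density $1+\epsilon\operatorname{tr}q$. This is nonnegative and decreasing in the angle, so $\mu$ is better than random. Its bias is $\epsilon$. Let $\mathcal B$ be the set of guesses in question. Markov's inequality shows that $\mu^n(\mathcal B)\ge\frac23-\frac16$ with the stated probability. By Cauchy–Schwarz,
$$\tfrac14\le\mu^n(\mathcal B)^2\le\mathrm U^n(\mathcal B)\,(1+\epsilon^2)^n .\qquad∎$$

On a typical $G_{np}$ with $np\ge2\log n$, the bound is $\frac14e^{-C/p}$.

**Sharpness.** On graphs of minimum degree $\alpha n$, Theorem 2 requires bias $Cn^{-1/2}$. For small $\delta$, this order is necessary for Definition 3. If $\epsilon=o(n^{-1/2})$, the law $\mu^n$ above is within $o(1)$ of uniform in total variation. For a uniform guess, gauge symmetry shows that $d(Q^T,I)\le\delta$ has probability $O(\delta^3)$.

## 6. A Basin of Constant Volume

The volume in Corollary 1 depends on the accuracy $\delta$. We now remove that dependence.

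Assume $\lambda_2(G)\ge\alpha n$. Fiedler's bound $\min_iD_i\ge\frac{n-1}n\lambda_2(G)$ [3] shows that $G$ is $(4\alpha^{-2},0)$-spread and that $\omega\le Cn^{-1/2}$. The definition of $\lambda_2$, applied to matrix entries, gives
$$\sum_{(i,j)\in E}\|Q_i-Q_j\|_F^2\ge\alpha\sum_{i<j}\|Q_i-Q_j\|_F^2 .$$
Whenever (7) holds, every $Q$ therefore has a *center* $S\in\mathrm{SO}(3)$ with
$$d(Q,S)^2\le C\big(\Phi(Q)-\min\Phi+\omega\big). \tag{13}$$

### 6.1. Reaching the Optimum in Mean Square

The remaining obstacle is that some cameras may stay a half-turn away from the center. Descent expands volume there, which limits their number.

**Theorem 3.** *There is $\eta_0=\eta_0(\nu)>0$ such that, for $\eta\le\eta_0$ and $\alpha>0$, there is $c_0=c_0(\nu,\eta,\alpha)>0$ with the following property. Let $\delta>0$, let $n\ge n_0(\nu,\eta,\alpha,\delta)$, and let $\lambda_2(G)\ge\alpha n$. With probability at least $1-6e^{-n/2}$ over the noise, there is a set of guesses of uniform measure at least $c_0$ from which*
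$$\Phi(Q^t)\le\min\Phi+\delta\qquad\text{and}\qquad d_{\rm quot}(Q^t,Q^{\rm opt})\le\delta$$
*for all $t\ge\log_\Lambda n$ and every global minimizer $Q^{\rm opt}$.*

*Proof.* By (13), it suffices to prove the bound on the cost. Define the field and the map seen by camera $i$:
$$h_i^t(q)=\sum_jP_{ij}f(q^\top Q_j^t),\qquad\Psi_i^t(q)=qe^{\eta h_i^t(q)} .$$
Choose $\eta_0\le\frac12$ so that all such maps are diffeomorphisms with Jacobian at least $\frac12$. The logarithms of their Jacobians and Lipschitz constants are then $O(\|h_i^t\|_{C^1})$.

*Step 1: fixing the constants.* The map $\Psi_*(q)=qe^{\eta f(q^\top)}$ keeps the axis and sends $\theta$ to $\theta-\eta k'(\theta)$. At half-turns its Jacobian is $1-\eta k''(\pi)>1$. Choose small $r_0,c_1>0$ so that the Jacobian is at least $1+2c_1$ when $\theta\ge\pi-r_0$, and so that
$$f(e^{-x}e^{x'})\cdot(x'-x)\ge c|x'-x|^2\qquad(|x|,|x'|\le2r_0). \tag{14}$$
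The latter is possible because $f(e^{-x}e^{x'})=k''(0)(x'-x)+O(r_0|x'-x|)$.

Suppose $\Phi(Q^t)\le\min\Phi+\delta_0$ for $t\ge T$, and let $S_t$ be centers. By (13), every $\Psi_i^t$ is within $C\sqrt{\delta_0+\omega}$ of $q\mapsto S_t\Psi_*(S_t^\top q)$ in $C^1$. By (2) and (13), $d(S_t,S_{t+1})$ obeys the same bound.

Using (5), fix $\delta_0\le\frac14$ so small that, for large $n$, the following hold along every orbit $q_{t+1}=\Psi_i^t(q_t)$ with $t\ge T$:

- If $d(q_t,S_t)\le r_0$, this remains true.
- If $r_0\le d(q_t,S_t)\le\pi-r_0$, the distance drops by a positive constant.
- If $d(q_t,S_t)\ge\pi-r_0$, the Jacobian of $\Psi_i^t$ at $q_t$ is at least $1+c_1$.

Now apply the proof of Theorem 2 with accuracy $\delta_0$ to the law $\mu$ of density $1+\epsilon\operatorname{tr}q$, where $\epsilon=C\omega$. We work on the events constructed there. No constant so far depends on $\delta$.

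*Step 2: few starting points are left behind.* By Lemma 3 and (12),
$$d(Q^t,Q^0)\le\rho_t+C\sum_{s<t}a_s\le C\Lambda^{t-T}\qquad(t\le T).$$
By (4) and Hoeffding's inequality, $\max_i\|h_i^0\|_{C^1}=o(1)$ outside a set of guesses of probability $o(1)$. Hence $\|h_i^t\|_{C^1}\le C\Lambda^{t-T}+o(1)$ for all $i$ and all $t\le T$.

Fix large integers $L,L'$, and put $t_0=\max(0,T-L')$. By (2), some $t_*\in[T+L,T+2L]$ has $\|F(Q^{t_*})\|^2\le C/L$. Let
$$\Theta_i=\Psi_i^{t_*-1}\circ\dots\circ\Psi_i^{t_0}.$$
For large $n$, any composition of consecutive maps between times $t_0$ and $T$ has Jacobian at least $c$ and Lipschitz constant at most $C$. These constants do not depend on $L'$.

An orbit that ends farther than $r_0$ from $S_{t_*}$ must have been in the third case above for the first $L-C$ steps after $T$. The maps are injective and the total volume is one. Since $\mu\le4\mathrm U$, it follows that
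$$\mu\{q:d(\Theta_i(q),S_{t_*})>r_0\}\le C(1+c_1)^{-L}. \tag{15}$$
By (6), each true step differs from the step given by the maps $\Psi_i^t$ by at most $C\sqrt\omega$ in RMS distance. Therefore
$$d\big(Q^{t_*},(\Theta_i(Q_i^0))_i\big)\le C_L\Lambda^{-L'}+o(1). \tag{16}$$

*Step 3: few cameras are left behind.* The maps $\Theta_i$ depend on $Q^0$, so we need a uniform law of large numbers. Let $\varphi:[0,\pi]\to[0,1]$ be Lipschitz, equal to $0$ on $[0,r_0]$ and to $1$ on $[2r_0,\pi]$. For a deterministic $S$ and a deterministic sequence of at most $2L+L'$ fields, the sum
$$\sum_iw_i\,\varphi\big(d(\Theta_i(Q_i^0),S)\big)$$
has variance at most $\omega^2$. The sum and its mean are Lipschitz in $S$ and in the fields, for the norm $(\sum_iw_i\|h_i\|_\infty^2)^{1/2}$, with constants independent of $n$.

At each fixed accuracy, the possible fields have a net whose size is bounded independently of $n$. Indeed, by (4) a field is determined to that accuracy by boundedly many of the vectors $P\psi_\beta(Q)$. Also $\|P\|_{\rm HS}\le C$, so $P$ is close in operator norm to a matrix of bounded rank.

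Apply Chebyshev's inequality on the net. Outside a set of guesses of probability $o(1)$, all of these sums are within $o(1)$ of their means. We may thus use the realized fields. By (15) and (16), the total weight $b$ of the cameras with $d(Q_i^{t_*},S_{t_*})>2r_0$ satisfies
$$b\le C(1+c_1)^{-L}+C_L\Lambda^{-L'}+o(1).$$

*Step 4: the cost is nearly optimal.* Put $x_i=\log(S_{t_*}^\top Q_i^{t_*})$. By (1) and (14),
$$\pi\|\bar F(Q^{t_*})\|\ge-\langle\bar F(Q^{t_*}),x\rangle=\frac1{2m}\sum_{(i,j)\in E}f(e^{-x_i}e^{x_j})\cdot(x_j-x_i)\ge c\,\mathcal E(Q^{t_*})-Cb .$$
With (6) and (7), this gives
$$\Phi(Q^{t_*})-\min\Phi\le C(L^{-1/2}+b)+o(1).$$
This is below $\delta$ if we choose $L$, then $L'$, then $n$ large. Also $t_*\le\frac12\log_\Lambda n+2L\le\log_\Lambda n$.

The guesses we have used have $\mu^n$-probability at least $\frac34-o(1)\ge\frac23$. The argument of Corollary 1 gives uniform measure at least $\frac14e^{-n\epsilon^2}$. Since $n\epsilon^2$ is bounded independently of $n$ and $\delta$, this defines $c_0$. ∎

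### 6.2. Reaching the Optimum Exactly

Call $Q$ *$s$-stable* if its cost cannot be lowered by turning one camera through an angle of at most $s$.

**Theorem 4.** *Suppose also that $\nu$ is supported on angles at most $\theta_0<\pi$. For $\alpha,s>0$ there is $\delta>0$ such that, if $\lambda_2(G)\ge\alpha n$, the following holds with probability $1-o(1)$ as $n\to\infty$. The global minimizer is unique up to gauge, and it is the only $s$-stable configuration with $\Phi\le\min\Phi+\delta$.*

*Proof.* We may assume $s$ is small. Let $Q$ be such a configuration. By (13) and a change of gauge, $d(Q,I)\le C\sqrt{\delta+\omega}$.

Hoeffding's inequality on a net of $\mathrm{SO}(3)$ shows that, with probability $1-o(1)$, we have $\sum_jP_{ij}K(q^\top N_{ij})=k(q)+o(1)$ uniformly in $i$ and $q$. Since $K$ is Lipschitz,
$$\Big|\sum_jP_{ij}K(q^\top N_{ij}Q_j)-k(q)\Big|\le C\sqrt\delta+o(1).$$
If $\angle Q_i\ge s$, then turning $Q_i$ toward $I$ by $s$ lowers $k$ by at least $c(1-\cos s)$, by (5). For small $\delta$ this contradicts stability. So $\angle Q_i<s$ for every $i$. The cost is smooth near $Q$, and stability makes $Q$ a critical point.

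We finish with the horizontal Hessian of [18]. Let $\mathbf H_Q(x)$ be the second derivative of $2m\Phi(Qe^{ux})$ at $u=0$. Then
$$\mathbb E\,\mathbf H_I(x)=k''(0)\sum_{(i,j)\in E}|x_i-x_j|^2 .$$
With probability $1-o(1)$, the matrix of $\mathbf H_I-\mathbb E\mathbf H_I$ has norm $o(n)$. For the diagonal blocks this is Hoeffding's inequality. For the remaining part, Hoeffding's inequality on a net of the unit sphere gives $O(\sqrt n)$.

If every $\angle Q_i\le7s$, the residuals stay away from $\pi$, so $\|\mathbf H_Q-\mathbf H_I\|\le Csn$. Throughout this region, then,
$$\mathbf H_Q(x)\ge\big(\alpha k''(0)-Cs-o(1)\big)\,n\sum_i|x_i|^2\qquad\text{whenever }\sum_ix_i=0, \tag{17}$$
and the coefficient is positive.

Let $Q,Q'$ be critical points with all angles below $s$. Choose $S$ to minimize $\sum_id(Q_i,Q_i'S)^2$. Comparison with $S=I$ gives $\angle S<4s$. The vectors $x_i=\log(Q_i^\top Q_i'S)$ therefore have length below $6s$, and the optimality of $S$ gives $\sum_ix_i=0$.

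The geodesic $Qe^{ux}$, $0\le u\le1$, stays in the region of (17). The cost has zero derivative at both of its ends, so $x=0$. Finally, a global minimizer exists and satisfies both conditions of the theorem. ∎

Under the hypotheses of Theorems 3 and 4, run descent for $\lceil\log_\Lambda n\rceil$ steps, and then repeatedly make the best single-camera turn of angle at most $s$. The gains are summable and depend continuously on the configuration, so every limit point is $s$-stable. Thus, with probability $1-o(1)$ over the noise, a fraction at least $c_0$ of all guesses converges, up to gauge, to the exact global minimum. The constant $c_0$ does not depend on $s$.

## 7. Application and Conclusion

For gradient descent on the $l_2$ geodesic cost, under our noise model, we have shown that very weak guesses suffice. With i.i.d. isotropic errors that are better than random, the bias needed for a nearly optimal cost tends to zero with the average degree, however small $\lambda_2$ may be. When $\lambda_2$ is of order $n$ and the step is small, no initializer is needed. Keeping the best of $r$ random restarts misses a small neighborhood of the optimum with probability at most $(1-c_0)^r+o(1)$.

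This falls short of a full account of the experiments in [18]. We prove that the success rate is bounded below, whereas the observed rate is often near one. The first harmonic of a uniform sample is usually not isotropic, and Lemma 2 does not cover that case. Our constants are not explicit. We also do not treat Levenberg–Marquardt steps, costs with $p\ne2$, or noise laws without a smooth density, which include zero noise and the exact tangent-space Gaussian. Extending Lemma 2 beyond isotropic laws is the natural next problem.

## References

[1] A. Eriksson, C. Olsson, F. Kahl, T.-J. Chin. Rotation averaging and strong duality. *CVPR*, 2018.

[2] R. Fetecau, S.-Y. Ha, H. Park. An intrinsic aggregation model on the special orthogonal group SO(3): well-posedness and collective behaviours. arXiv:2008.11826.

[3] M. Fiedler. Algebraic connectivity of graphs. *Czechoslovak Math. J.*, 1973.

[4] V. M. Govindu. Lie-algebraic averaging for globally consistent motion estimation. *CVPR*, 2004.

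[5] D. Han-Kwan, T. Nguyen. Instabilities in the mean field limit. *J. Stat. Phys.*, 2016.

[6] R. Hartley, J. Trumpf, Y. Dai, H. Li. Rotation averaging. *IJCV*, 2013.

[7] C. Hoffman, M. Kahle, E. Paquette. Spectral gaps of random graphs and applications. *IMRN*, 2021.

[8] J. Markdahl. Synchronization on Riemannian manifolds: multiply connected implies multistable. *IEEE Trans. Automat. Control*, 2021.

[9] T. Maunu, G. Lerman. Depth descent synchronization in SO(D). arXiv:2002.05299.

[10] A. McRae, N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. arXiv:2307.02941.

[11] D. Rosen, L. Carlone, A. Bandeira, J. Leonard. SE-Sync: a certifiably correct algorithm for synchronization over the special Euclidean group. *IJRR*, 2019.

[12] G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.

[13] A.-S. Sznitman. Topics in propagation of chaos. *Lecture Notes in Math.* 1464, 1991.

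[14] R. Tron, B. Afsari, R. Vidal. Riemannian consensus for manifolds with bounded curvature. *IEEE Trans. Automat. Control*, 2013.

[15] R. Tron, B. Afsari, R. Vidal. Intrinsic consensus on SO(3) with almost-global convergence. *CDC*, 2012.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] D. Wiley, S. Strogatz, M. Girvan. The size of the sync basin. *Chaos*, 2006.

[18] K. Wilson, D. Bindel. On the distribution of minima in intrinsic-metric rotation averaging. *CVPR*, 2020. arXiv:2003.08310.

[19] K. Wilson, D. Bindel, N. Snavely. When is rotations averaging hard? *ECCV*, 2016.

[20] W. Zhang, C. Cui. Global convergence of the randomly initialized generalized power method for O(3) synchronization under GOE noise. arXiv:2612.42054.

[21] L. Zhu, C. Li, A. M.-C. So. Rotation group synchronization via quotient manifold. arXiv:2306.12730.
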